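# Stable strong robust duality without assuming a convex dual value function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Goberna, López and Volle characterized stable strong robust duality by the weak\* closedness of certain sets $D^\varepsilon(x)$ of approximate subgradients. They assume that the robust objective $p$ satisfies a biconjugate formula, that $p$ is not affine on its domain, and that the dual value function is convex. We keep the first two assumptions, drop the third, and ask when the duality is equivalent to the closedness and convexity of each set $D^\varepsilon(x)$. With finitely many scenarios, in any locally convex space, the equivalence holds unless $p$ belongs to an explicit one-dimensional class. Every member of that class admits a counterexample with two scenarios. With an arbitrary uncertainty set, the equivalence holds if $p$ has no lower semicontinuous convex extension beyond its domain, or if $p$ is not affine on some line contained in its domain. In $\mathbb R^n$ every other $p$ admits a counterexample, and we compute the worst possible dual value. One further condition, at infeasible points, gives a characterization that covers all these cases.

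**Key words** Stable strong robust duality - Approximate subdifferentials - Directional convexity - Convex extensions

## 1 Introduction

Duality theorems for robust problems usually rest on the closedness and convexity of a set built from epigraphs of conjugate functions; see [3], [6], [7] and [9]. Without uncertainty, convexity is automatic. With uncertainty, the set is a union over the scenarios, and its convexity is typically postulated or derived from concavity in the uncertain parameter. A second line of work describes duality through approximate subdifferentials, in [2] for sums of functions and in [4] and [5] for robust problems.

We use the model of [4] and [5]. Let $U\neq\emptyset$, let $X$ and $Y_u$ ($u\in U$) be Hausdorff locally convex spaces, and let $F_u:X\times Y_u\to\mathbb R\cup\{+\infty\}$. Put
$$p:=\sup_{u\in U}F_u(\cdot,0_u),\qquad q:=\inf_{u\in U,\ y_u^*\in Y_u^*}F_u^*(\cdot,y_u^*).$$
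For $x^*\in X^*$, the robust problem and its optimistic dual are
$$(\mathrm{RP})_{x^*}:\ \inf_{x\in X}\{p(x)-\langle x^*,x\rangle\},\qquad (\mathrm{ODP})_{x^*}:\ \sup_{u\in U,\ y_u^*\in Y_u^*}-F_u^*(x^*,y_u^*).$$
Their values are $-p^*(x^*)\ge -q(x^*)$. *Stable robust duality* means $p^*=q$. *Stable strong robust duality* means that, in addition, every dual value is attained. For $\varepsilon>0$ and $x\in\operatorname{dom}p$, let
$$D^\varepsilon(x):=\{x^*\in X^*:\ F_u^*(x^*,y_u^*)+p(x)-\langle x^*,x\rangle\le\varepsilon\ \text{ for some }u\in U,\ y_u^*\in Y_u^*\}.$$
By [5, Lemma 3.2], this set is a union of projected approximate subdifferentials of the functions $F_u$.

Theorem 3.3 of [5] states that stable strong robust duality is equivalent to the weak\* closedness of all the sets $D^\varepsilon(x)$, provided that
$$\operatorname{dom}p\ne\emptyset\quad\text{and}\quad p=\sup_{u\in U}F_u^{**}(\cdot,0_u),\tag{1.1}$$
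that $p$ is not affine on $\operatorname{dom}p$, and that $q$ is convex. The last hypothesis already contains a large part of the conclusion $q=p^*$. We ask whether it can be dropped if the criterion becomes "each $D^\varepsilon(x)$ is closed and convex". Under the other two hypotheses, the answers are as follows.

- If $U$ is finite, the new criterion is valid unless $p$ has the one-dimensional form (4.3). For each $p$ of that form it fails with two scenarios (Theorem 4.1).
- For arbitrary $U$, it is valid if $p$ has no lower semicontinuous (lsc) convex extension beyond its domain, or if $p$ is not affine on some line contained in its domain (Theorem 3.2).
- In $\mathbb R^n$, these are the only objectives for which it is valid for all families (Theorem 5.2). For the others, Theorem 5.1 gives the worst possible dual value. This converse does not extend to $\ell^2$ (Remark 5.1).
- For arbitrary $X$ and $U$, the criterion becomes necessary and sufficient once a condition at infeasible points is added (Theorem 3.1). This result contains [5, Theorem 3.3].

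For instance, let $p$ be the squared norm on the closed unit disc of $\mathbb R^2$. Then the criterion is valid for every finite family satisfying (1.1), and fails for some infinite one. In the positive results, closedness is needed only on a "test set". Two points $x$, or one value of $\varepsilon$, suffice whenever $p$ is not affine on some segment of its domain.

Convexity of the sets $D^\varepsilon(x)$ makes $q-\langle\cdot,x\rangle$ quasiconvex, but only for $x\in\operatorname{dom}p$. It is classical that quasiconvexity of all linear perturbations implies convexity, and Lemma 3.1 adapts that argument. Khanh and Lassonde [8] showed that, under a mild condition, one line of perturbations suffices. The line case of Theorem 3.2 is their observation in the present setting. Quasiconvexity under small perturbations, which does not imply convexity, is studied in [1]. For convexity along a cone of directions see [10], and for convex extensions see [14]. Lemma 5.1 uses the characteristic function of a cone [13]. It is modelled on the concavity of $\det^{1/(n-1)}$ along singular directions in the positive semidefinite cone, used by Serre [12].

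Section 2 fixes the notation and isolates the role of closedness. Section 3 contains the results for arbitrary families, Section 4 treats finite families, and Section 5 proves the converse in $\mathbb R^n$.

## 2 Preliminaries

The space $X^*$ carries the weak\* topology, a bar denotes closure or lsc hull, and $\mathrm i_A$ is the indicator function of $A$. The set of proper lsc convex functions on $X$ is $\Gamma(X)$. All families below satisfy (1.1). Hence $p\in\Gamma(X)$, and $C:=\operatorname{dom}p$ is convex. We say that $p$ is *not affine on $C$* if no continuous affine function agrees with $p$ on $C$.

We identify $(x^*,t)\in X^*\times\mathbb R$ with the affine function $e=\langle x^*,\cdot\rangle-t$, whose *slope* is $x^*$. The topology is then that of pointwise convergence. To *lower* a function is to subtract a nonnegative constant from it. Put
$$\mathbb E:=\bigcup_{u\in U}\operatorname{proj}_{X^*\times\mathbb R}\operatorname{epi}F_u^*,\qquad \mathbb M:=\operatorname{epi}p^*.$$
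Thus $\mathbb M$ is the set of continuous affine minorants of $p$, and $\mathbb E\subset\mathbb M$ is stable under lowering. Stable strong robust duality means $\mathbb E=\mathbb M$. By (1.1) and [5, (3.1)–(3.3)], the pointwise supremum of $\mathbb E$ is $p$, and $\overline{\mathbb E}=\operatorname{epi}\overline q$.

For $\varepsilon>0$ and $x\in C$, we have $x^*\in D^\varepsilon(x)$ if and only if $p(x)-\varepsilon+\langle x^*,\cdot-x\rangle\in\mathbb E$. The same formula with $\mathbb M$ in place of $\mathbb E$ defines the $\varepsilon$-subdifferential $\partial^\varepsilon p(x)$. Passing to limits gives
$$e\in\overline{\mathbb E},\ \ e(x)>p(x)-\varepsilon\ \Longrightarrow\ \text{the slope of $e$ lies in }\overline{D^\varepsilon(x)},\tag{2.1}$$
$$x^*\in\overline{D^\varepsilon(x)}\ \Longrightarrow\ p(x)-\varepsilon+\langle x^*,\cdot-x\rangle\in\overline{\mathbb E}.\tag{2.2}$$
Moreover, for $\varepsilon\ge0$,
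$$\bigcap_{\eta>0}D^{\varepsilon+\eta}(x)=\{x^*:\ q(x^*)-\langle x^*,x\rangle+p(x)\le\varepsilon\}.\tag{2.3}$$

We use the Fenchel–Moreau theorem in the following form. A nonempty closed convex set of affine functions that is stable under lowering and has a proper supremum $g$ is equal to $\operatorname{epi}g^*$.

A set $T\subset\,]0,+\infty[\,\times C$ is a *test set* if for each $x^*\in\operatorname{dom}p^*$ there is $(\varepsilon,x)\in T$ with $p(x)+p^*(x^*)-\langle x^*,x\rangle=\varepsilon$. If $p$ is not affine on $C$, then $]0,+\infty[\,\times C$ is a test set.

**Remark 2.1** Suppose that $x_1,x_2\in C$ and
$$J:=\tfrac12p(x_1)+\tfrac12p(x_2)-p\big(\tfrac{x_1+x_2}2\big)>0.$$
Then $]0,+\infty[\,\times\{x_1,x_2\}$ is a test set, and so is $\{\varepsilon\}\times C$ for each $\varepsilon\in\,]0,J]$. Indeed, the function $p+p^*(x^*)-\langle x^*,\cdot\rangle$ has infimum $0$, is at least $J$ at $x_1$ or at $x_2$, and is continuous on each segment of $C$.

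The convexity property that we shall use is
$$\overline{D^\varepsilon(x)}\ \text{ is convex for all }\varepsilon>0\text{ and all }x\in C.\tag{2.4}$$
The following labels keep their meaning throughout the paper:

(i) stable strong robust duality holds;

(ii) $D^\varepsilon(x)$ is weak\* closed and convex for all $\varepsilon>0$ and all $x\in C$;

(iii) (2.4) holds, and $D^\varepsilon(x)$ is weak\* closed for all $(\varepsilon,x)$ in some test set.

The first lemma follows the arguments of [5, Proposition 3.3 and Theorem 3.3].

**Lemma 2.1** *Assume (1.1) and that $p$ is not affine on $C$. Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If $\overline{\mathbb E}$ is convex, then $\overline{\mathbb E}=\mathbb M$, one has $\overline{D^\varepsilon(x)}=\partial^\varepsilon p(x)$ for all $\varepsilon>0$ and $x\in C$, and* (iii) $\Rightarrow$ (i).

*Proof.* Statement (i) gives $D^\varepsilon(x)=\partial^\varepsilon p(x)$, hence (ii). Clearly (ii) implies (iii).

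Let $\overline{\mathbb E}$ be convex. Then $\overline{\mathbb E}=\mathbb M$ by the Fenchel–Moreau theorem. Given $x^*\in\partial^\varepsilon p(x)$, put $e=p(x)-\varepsilon+\langle x^*,\cdot-x\rangle$ and choose $e'\in\mathbb M$ with $e'(x)>p(x)-\varepsilon$. By (2.1), the slopes of the members of $]e,e']$ lie in $\overline{D^\varepsilon(x)}$, and so does their limit $x^*$. The reverse inclusion follows from (2.2).

Assume also (iii), and let $x^*\in\operatorname{dom}p^*$. Choose $(\varepsilon,x)$ in the test set with $p(x)+p^*(x^*)-\langle x^*,x\rangle=\varepsilon$. Then $x^*\in\partial^\varepsilon p(x)=D^\varepsilon(x)$, that is, $(x^*,p^*(x^*))\in\mathbb E$. Hence $\mathbb E=\mathbb M$. ∎

It remains to decide when (2.4) forces $\overline{\mathbb E}$ to be convex.

## 3 Using the convexity of the sets $D^\varepsilon(x)$

**Lemma 3.1** *Assume (1.1) and (2.4). If $e_1,e_2\in\overline{\mathbb E}$ and $\inf_C|e_1-e_2|=0$, then $[e_1,e_2]\subset\overline{\mathbb E}$.*

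*Proof.* Let $e\in[e_1,e_2]$ and $\delta>0$. Choose $x\in C$ with $|e_1(x)-e_2(x)|<\delta$, and put $\varepsilon=p(x)-e(x)+\delta>0$. By (2.1), the slopes of $e_1$ and $e_2$ lie in $\overline{D^\varepsilon(x)}$. By (2.4), so does the slope of $e$. Now (2.2) gives $e-\delta\in\overline{\mathbb E}$. Let $\delta\to0$. ∎

**Lemma 3.2** *Assume (1.1) and (2.4). Let $S\subset\overline{\mathbb E}$ satisfy $\inf_C(e-e')\le0$ for all $e,e'\in S$. Then $\operatorname{co}S\subset\overline{\mathbb E}$.*

*Proof.* Let $e=\sum_{i=1}^m\theta_ie_i$ be a convex combination of members of $S$ with positive weights. We use induction on $m$, the case $m=1$ being trivial.

Suppose that, for some $\delta>0$, we had $|e_i-e|\ge\delta$ on $C$ for all $i$. Each $e_i-e$ would have a constant sign on the convex set $C$. Both signs would occur, since $\sum_i\theta_i(e_i-e)=0$. Then $e_i-e_j\ge2\delta$ on $C$ for some $i,j$, contrary to the assumption.

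So $\inf_C|e_i-e|=0$ for some $i$. Write $e=\theta_ie_i+(1-\theta_i)e'$. By induction, $e'\in\overline{\mathbb E}$. Since $e_i-e=(1-\theta_i)(e_i-e')$, Lemma 3.1 gives $e\in\overline{\mathbb E}$. ∎

An *extension* of $p$ is a function $g\in\Gamma(X)$ with $g=p$ on $C$. Every extension satisfies $g\le p$. We call $p$ *maximal* if it has no extension other than itself. For $\eta>0$, define
$$p_\eta:=\sup\Big\{\langle x^*,\cdot\rangle-p^*(x^*):\ x^*\in\bigcup_{x\in C}D^\eta(x)\Big\}.$$

**Proposition 3.1** *Assume (1.1) and (2.4). For each $\eta>0$, the function $p_\eta$ is an extension of $p$ and $\overline q\le p_\eta^*+\eta$. Consequently,*
$$p^*\le\overline q\le\sup\{g^*:\ g\text{ is an extension of }p\}.\tag{3.1}$$

*Proof.* Clearly $p_\eta\le p$. Let $x\in C$ and $0<\varepsilon\le\eta$. Since $\sup\mathbb E=p$, the set $D^\varepsilon(x)$ is nonempty. It lies in $D^\eta(x)\cap\partial^\varepsilon p(x)$, so $p_\eta(x)\ge p(x)-\varepsilon$. Thus $p_\eta$ is an extension.

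Let $S$ consist of the functions $\langle x^*,\cdot\rangle-p^*(x^*)-\eta$ with $x^*\in D^\eta(x)$ for some $x\in C$. For such $x^*$ and $x$,
$$q(x^*)\le\langle x^*,x\rangle-p(x)+\eta\le p^*(x^*)+\eta,$$
so $S\subset\overline{\mathbb E}$. Every $e\in S$ satisfies $\inf_C(p-e)=\eta$. Hence no member of $S$ exceeds another by a positive constant throughout $C$, and Lemma 3.2 applies. Therefore $\overline{\mathbb E}$ contains the closure of $\operatorname{co}S-\mathbb R_+$, which is $\operatorname{epi}(p_\eta-\eta)^*$. This proves $\overline q\le p_\eta^*+\eta$. Letting $\eta\to0$ gives (3.1). ∎

Consider the following condition at infeasible points:
$$\sup\{p(x)+\langle x^*,z-x\rangle:\ x\in C,\ x^*\in D^\eta(x)\}=+\infty\quad\text{for all }\eta>0,\ z\in X\setminus C.\tag{3.2}$$

**Theorem 3.1 (General characterization)** *Assume (1.1) and that $p$ is not affine on $C$. Then $\overline{\mathbb E}$ is convex if and only if (2.4) and (3.2) hold. Consequently,*
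$$\text{(i)}\iff\text{(ii) and (3.2)}\iff\text{(iii) and (3.2)}.$$

*Proof.* For $x^*\in\partial^\eta p(x)$ and $z\in X$,
$$0\le\big[p(x)+\langle x^*,z-x\rangle\big]-\big[\langle x^*,z\rangle-p^*(x^*)\big]\le\eta.\tag{3.3}$$
If (2.4) and (3.2) hold, then (3.3) shows that $p_\eta=+\infty$ outside $C$. So $p_\eta=p$ for all $\eta>0$, and $\overline q=p^*$ by Proposition 3.1.

Conversely, let $\overline{\mathbb E}$ be convex. Lemma 2.1 gives (2.4). It also shows that the supremum in (3.2) does not change if $D^\eta(x)$ is replaced by $\partial^\eta p(x)$. Each $x^*\in\operatorname{dom}p^*$ belongs to some $\partial^\eta p(x)$. By (3.3), that supremum is therefore at least $p^{**}(z)=+\infty$.

The last assertion now follows from Lemma 2.1. ∎

If $q$ is convex, so is $\overline{\mathbb E}$. Then (2.4) and (3.2) are automatic, and we recover the equivalence in [5, Theorem 3.3], with closedness required only on a test set. We now turn to cases in which (3.2) can be omitted.

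**Theorem 3.2 (Arbitrary uncertainty sets)** *Assume (1.1) and that $p$ is not affine on $C$. Suppose that $p$ is maximal, or that $C$ contains a line on which $p$ is not affine. Then (2.4) implies that $\overline{\mathbb E}$ is convex, and* (i), (ii), (iii) *are equivalent.*

*Proof.* By Lemma 2.1, only the first assertion needs proof. If $p$ is maximal, (3.1) gives $\overline q=p^*$.

Let $L\subset C$ be a line on which $p$ is not affine, and let $e_1,e_2\in\overline{\mathbb E}$. If their slopes along $L$ differ, then $e_1-e_2$ has a zero on $L$, and Lemma 3.1 gives $[e_1,e_2]\subset\overline{\mathbb E}$. Otherwise, since $p=\sup\mathbb E$, some $e_3\in\mathbb E$ has a different slope along $L$. Two applications of the first case give
$$[(1-\theta)e_1+\theta e_3,\ e_2]\subset\overline{\mathbb E}\qquad(0<\theta<1).$$
Let $\theta\to0$. ∎

**Remark 3.1** The function $p$ is maximal if $C$ is open, and also if $X=\mathbb R^n$ and $p$ is essentially smooth. To see this, follow the segment from an interior point of $C$ to a point $z\notin C$. Either $p$ is unbounded on the part of the segment lying in $C$, or its slope tends to $+\infty$ at a boundary point preceding $z$ [11, Lemma 26.2]. In both cases no extension is finite at $z$.

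## 4 Finitely many scenarios

We call an affine function *mixed* if it takes both positive and negative values on $C$. This is an open condition, and a mixed function has a zero in $C$.

Suppose that $p$ is not affine on $C$. Then each $e\in\overline{\mathbb E}$ has a *partner*, by which we mean some $e'\in\overline{\mathbb E}$ such that $e'-e$ is nonconstant on $C$ and positive somewhere on $C$. Otherwise $p-e=\sup_{e'\in\overline{\mathbb E}}(e'-e)$ would be constant on $C$.

Let $\mathcal V$ be a finite-dimensional affine subspace of $X^*\times\mathbb R$ that is invariant under addition of constants. Let $\Omega$ be the interior of $\overline{\mathbb E}\cap\mathcal V$ in $\mathcal V$. It is stable under lowering. Under (2.4),
$$b\in\Omega,\quad b'\in\overline{\mathbb E}\cap\mathcal V,\quad b-b'\text{ mixed}\quad\Longrightarrow\quad[b,b'[\ \subset\Omega.\tag{4.1}$$
This follows by applying Lemma 3.1 to $b'$ and to all points of a neighbourhood of $b$ in $\mathcal V$.

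**Lemma 4.1** *Assume (1.1), (2.4) and that $p$ is not affine on $C$. Given a nonempty finite set $S\subset\overline{\mathbb E}$, the space $\mathcal V$ can be chosen so that $S\subset\overline\Omega$.*

*Proof.* Let $S'$ consist of the members of $S$ and one partner of each. Put $\mathcal V=\operatorname{aff}S'+\mathbb R$. Lower the members of $S'$ until they take a common value at a fixed point of $C$. By Lemma 3.2, the convex hull $Q$ of the lowered functions lies in $\overline{\mathbb E}$. The convex set $Q-\mathbb R_+$ has affine hull $\mathcal V$, so it lies in $\overline\Omega$. Thus for each $e\in S$ there is $t\ge0$ with $e-t\in\overline\Omega$.

Let $e'\in S'$ be the partner of $e$. Choose $0<\gamma_1<\gamma_2$ such that $e'-e-\gamma$ is mixed for all $\gamma\in[\gamma_1,\gamma_2]$. By (4.1), a member of $\overline{\mathbb E}\cap\mathcal V$ lies in $\overline\Omega$ as soon as it differs from some member of $\overline\Omega$ by a mixed function. Hence $e'-t-\gamma_1\in\overline\Omega$, and then
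$$e-\max\{0,\ t-(\gamma_2-\gamma_1)\}\in\overline\Omega.$$
After finitely many repetitions we reach $e\in\overline\Omega$. ∎

**Lemma 4.2** *Assume (1.1), (2.4), that $p$ is not affine on $C$, and that $U$ is finite. Let $e_1,e_2,h\in\overline{\mathbb E}$ and $d:=e_1-e_2$. Suppose that $x_1,x_2\in C$ satisfy*
$$0<d(x_1)<d(x_2),\qquad h(x_1)>e_1(x_1),\qquad (h-e_2)(x_1)>(h-e_2)(x_2).\tag{4.2}$$
*Then $[e_1,e_2]\subset\overline{\mathbb E}$.*

*Proof.* Take $\mathcal V$ and $\Omega$ from Lemma 4.1 for $S=\{e_1,e_2,h\}$. The inequalities (4.2) are strict and $\overline{\mathbb E}$ is closed, so we may assume $e_1,e_2\in\Omega$.

Put $c=\frac12(d(x_1)+d(x_2))>0$. Since $d-c$ is mixed, (4.1) gives $[e_1-c,e_2]\subset\Omega$, and hence $[e_1,e_2]-c\subset\Omega$. So
$$\lambda:=\inf\{t\ge0:\ [e_1,e_2]-t\subset\Omega\}$$
is finite. It suffices to prove $\lambda=0$.

Suppose $\lambda>0$. The segment $[e_1,e_2]-\lambda$ lies in $\overline{\mathbb E}$ and has its endpoints in $\Omega$. By compactness and the definition of $\lambda$, it is not contained in $\Omega$. Let $\theta\in\,]0,1[$ be the smallest number in $[0,1]$ such that
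$$a:=e_1-\lambda-\theta d\notin\Omega.$$
Let $\mathcal T$ be the cone of all $v$ such that $a+tv\in\overline{\mathbb E}\cap\mathcal V$ for all small $t>0$. Applying Lemma 3.1 to $a+2tv$ and $a+2tv'$, we obtain the rule
$$v,v'\in\mathcal T,\quad v-v'\text{ mixed}\quad\Longrightarrow\quad v+v'\in\mathcal T.$$

We identify three members of $\mathcal T$. First, $w:=-d/c\in\mathcal T$, because $\theta<1$.

Second, $a+sd\in\Omega$ for small $s>0$. So $\overline{\mathbb E}$ contains points $a+s(d+\beta)$, with $s,\beta>0$, arbitrarily close to $a$. Since $U$ is finite, $\overline{\mathbb E}$ is a finite union of closed convex sets. A point of $\overline{\mathbb E}$ close enough to $a$ lies in one of these sets that also contains $a$. Hence $v:=(d+\beta)/(c+\beta)\in\mathcal T$ for some $\beta>0$.

Third, by (4.2), the function
$$h-a=(h-e_1)+\lambda+\theta d=(h-e_2)+\lambda-(1-\theta)d$$
is positive at $x_1$, and larger at $x_1$ than at $x_2$. Choose $\gamma\ge0$ so that $\tau:=h-\gamma-a$ satisfies $\tau(x_1)>0>\tau(x_2)$. Lemma 3.1, applied to $a$ and $h-\gamma$, gives $\tau\in\mathcal T$.

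Now
$$v+w=\frac{\beta}{c(c+\beta)}\,(c-d)$$
is positive at $x_1$ and negative at $x_2$. Choose $\delta>0$ with $\delta(|v|+|w|)<|\tau|$ at both $x_1$ and $x_2$, and put $\tau_k=\tau+k\delta(v+w)$ for $k=0,1,2,\dots$ The functions $\tau_k-\delta v$ and $\tau_k+\delta v-\delta w$ are positive at $x_1$ and negative at $x_2$. So $\tau_k\in\mathcal T$ implies $\tau_k+\delta v\in\mathcal T$, and then $\tau_{k+1}\in\mathcal T$. By induction, all $\tau_k$ belong to $\mathcal T$. After rescaling,
$$n_\rho:=c-d+\rho\tau\in\mathcal T\quad\text{for arbitrarily small }\rho>0.$$

Since $a-\theta(c-d)=e_1-\lambda-\theta c\in\Omega$, we can choose such a $\rho$ with $a-\theta n_\rho\in\Omega$. Also $a+tn_\rho\in\overline{\mathbb E}\cap\mathcal V$ for some $t>0$, and $n_\rho$ is mixed. By (4.1), $a\in\Omega$, a contradiction. ∎

We call $p$ *exceptional* if
$$p=e+\psi\circ d+\mathrm i_H,\tag{4.3}$$
where

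- $H\subset X$ is a closed affine subspace;
- $e$ and $d$ are continuous affine functions, and $d$ is nonconstant on $H$;
- $\psi\in\Gamma(\mathbb R)$ satisfies $\psi\ge\psi(0)=0$ and $\operatorname{dom}\psi\subset[0,+\infty[$.

The domain of such a function contains a hyperplane of $H$. Hence $p$ is not exceptional if, for example, $C$ contains a nondegenerate triangle but no line.

**Theorem 4.1 (Finite uncertainty sets)** *Let $p\in\Gamma(X)$ be not affine on its domain.*

(a) *Suppose that $p$ is not exceptional. For every finite family with robust objective $p$ that satisfies (1.1), condition (2.4) implies that $\overline{\mathbb E}$ is convex, and* (i), (ii), (iii) *are equivalent.*

(b) *Suppose that $p$ is exceptional. Then some family with two scenarios and robust objective $p$ satisfies (1.1) and* (ii)*, but has $q\ne p^*$.*

*Proof.* (a) By Lemma 2.1, it suffices to show that $p$ is exceptional if (2.4) holds and $[e_1,e_2]\not\subset\overline{\mathbb E}$ for some $e_1,e_2\in\overline{\mathbb E}$.

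We may assume that $d:=e_1-e_2$ is nonconstant on $C$. Indeed, a suitably lowered partner of $e_1$ differs from $e_1$ by a mixed function. Moving $e_1$ slightly towards it keeps $e_1$ in $\overline{\mathbb E}$, by Lemma 3.1. It also preserves $[e_1,e_2]\not\subset\overline{\mathbb E}$, by closedness. By Lemma 3.1 again, $d$ has no zero in $C$. After exchanging $e_1$ and $e_2$ if necessary, $d>0$ on $C$. By Lemma 4.2, no $h\in\overline{\mathbb E}$ and $x_1,x_2\in C$ satisfy (4.2).

*Claim 1. For every $b\in\overline{\mathbb E}$, the function $b-e_1$ is a linear combination of $1$ and $d$ on $C$.*

Suppose that this fails for $b$. Apply Lemma 4.1 to $\{e_1,e_1',b\}$, where $e_1'$ is a partner of $e_1$. The functions $h\in\mathcal V$ for which $h-e_1$ is such a combination form a proper affine subspace of $\mathcal V$. Choose $h\in\Omega$ outside this subspace and so close to $e_1'$ that $h-e_1$ is positive somewhere on $C$.

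The image of $C$ under $(d,h-e_1)$ is then a convex subset of $\mathbb R^2$ with nonempty interior. Choose $x_1\in C$ whose image is an interior point with positive second coordinate. Choose $x_2\in C$ whose image is that point plus $(s,-2s)$, with $s>0$ small. Then (4.2) holds, a contradiction.

*Claim 2. If $x_1,x_2\in C$ and $d(x_1)<d(x_2)$, then $(p-e_2)(x_1)\le(p-e_2)(x_2)$.*

Otherwise, since $p=\sup\mathbb E$, some $h\in\mathbb E$ satisfies $(h-e_2)(x_1)>(p-e_2)(x_2)$. The right-hand side is at least $(h-e_2)(x_2)$. It is also at least $d(x_2)>d(x_1)$, so $h(x_1)>e_1(x_1)$. Again (4.2) holds, a contradiction.

Let $H$ be the closed affine hull of $C$. By continuity, Claim 1 holds on $H$. Taking the supremum over $b$ gives $p=e_2+\psi_0\circ d+\mathrm i_H$, with $\psi_0\in\Gamma(\mathbb R)$ and $\operatorname{dom}\psi_0=d(C)$. This interval is bounded below, and $\psi_0$ is nondecreasing on it by Claim 2. Being lsc, $\psi_0$ is finite and minimal at its left endpoint. Adding constants to $d$ and $e_2$ now yields (4.3).

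(b) With $p$ as in (4.3), take $U=\{1,2\}$, $Y_u=\{0\}$ and
$$F_1(\cdot,0)=e+\psi(\max\{d,0\})+\mathrm i_H,\qquad F_2(\cdot,0)=e-1+\mathrm i_{H\cap[d\ge0]}.$$
Both functions belong to $\Gamma(X)$ and their maximum is $p$, so (1.1) holds. The set $\mathbb E$ is the union of their sets of continuous affine minorants. It is closed, and so are the sets $D^\varepsilon(x)$.

If $b\in\mathbb E$, then $b-e$ is bounded above, hence constant, on $H\cap[d=0]$. So $b-e=\kappa d-t$ on $H$ for some $\kappa,t\in\mathbb R$. A function of this form belongs to $\mathbb E$ if and only if $t\ge\chi(\kappa)$, where
$$\chi(\kappa)=\psi^*(\kappa)\ \text{ for }\kappa\ge0,\qquad\chi(\kappa)=1\ \text{ for }\kappa<0.$$
For $x\in C$ we have $d(x)\ge0$, and $\chi(0)=0$. So $\kappa\mapsto\chi(\kappa)-\kappa d(x)$ is nonincreasing on $]-\infty,0]$ and convex on $[0,+\infty[$. Its sublevel sets are intervals, and therefore each $D^\varepsilon(x)$ is convex. Finally, $e-d$ belongs to $\mathbb M$ but not to the closed set $\mathbb E$. Hence $q\ne p^*$. ∎

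The same results remove the convexity of $q$ from [5, Theorem 3.2].

**Corollary 4.1** *Under the hypotheses of Theorem 3.2 or of Theorem 4.1(a), stable robust duality holds if and only if, for all $\varepsilon>0$ and $x\in C$, the set $\overline{D^\varepsilon(x)}$ is convex and equals $\bigcap_{\eta>0}D^{\varepsilon+\eta}(x)$.*

*Proof.* Necessity follows from Lemma 2.1 and (2.3). Conversely, convexity of these sets gives $\overline q=p^*$, and the equalities together with (2.3) show that $q$ is lsc. ∎

For the maximum of finitely many functions, closedness is automatic.

**Corollary 4.2** *Let $f_1,\dots,f_m\in\Gamma(X)$, and let $p=\max_if_i$ be proper, not affine on its domain and not exceptional. Then $p^*=\min_if_i^*$ if and only if*
$$\bigcup_{i:\ f_i(x)\ge p(x)-\varepsilon}\partial^{\,\varepsilon+f_i(x)-p(x)}f_i(x)$$
*is convex for all $\varepsilon>0$ and all $x\in\operatorname{dom}p$.*

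*Proof.* Take $Y_i=\{0\}$ and $F_i(\cdot,0)=f_i$. The displayed set is $D^\varepsilon(x)$, and it is closed. Apply Theorem 4.1(a). ∎

## 5 Back to arbitrary uncertainty sets

We now show that Theorem 3.2 is exact in finite dimensions. Until the end of the proof of Theorem 5.1, $p\in\Gamma(\mathbb R^n)$ is assumed to be affine on every line contained in $C$.

Let $W$ be the lineality space of $\overline C$, and fix $e_0\in\mathbb M$. The relative interior of $C$ is invariant under $W$. By the assumption on $p$, all members of $\mathbb M$ therefore have the same slope along each direction of $W$. So the functions $e-e_0$ ($e\in\mathbb M$) and their supremum $p-e_0$ are invariant under $W$. Consequently $C=C_0+W$, where $C_0:=C\cap W^\perp$, and $\overline{C_0}$ contains no line.

Let $V$ be the space of affine functions on $\operatorname{aff}C_0$, with any norm. Put
$$P:=\{f\in V: f\ge0\text{ on }C_0\},\qquad \mathcal K:=\{f\in V: f\ge e_0-p\text{ on }C_0\}.$$
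The cone $P$ has nonempty interior, because $\overline{C_0}$ contains no line. The set $\mathcal K$ is closed and convex, contains $0$, and has recession cone $P$.

We call a real function on a convex subset of $V$ *admissible* if

- it is continuous;
- it does not decrease when a positive constant is added to its argument;
- it is concave on every segment $[f,f']$ such that $f-f'$ has a zero in $C_0$.

These properties are local. They are preserved by finite minima, nonnegative linear combinations and locally uniform limits. We shall construct an admissible function on $\mathcal K$ that is not bounded by any affine function.

**Lemma 5.1** *There exist $\alpha>1$ and an admissible function $m:\operatorname{int}P\to\,]0,+\infty[$ that is positively homogeneous of degree $\alpha$ and satisfies $m(f+f')\ge m(f)$ for all $f\in\operatorname{int}P$ and $f'\in P$.*

*Proof.* Let $K$ be the closed convex cone generated by $C_0\times\{1\}$, and let $r$ be its dimension. We regard $V$ as the dual of $\operatorname{span}K$, so that $P$ is the dual cone of $K$. The function
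$$\varphi(f):=\int_K\exp(-f(\xi))\,d\xi$$
is positive and smooth on $\operatorname{int}P$, homogeneous of degree $-r$, and nonincreasing along $P$.

Fix $f\in\operatorname{int}P$, and let $v\in V$ have a zero in $C_0$. The set $B=\{\xi\in K:f(\xi)=1\}$ is compact and convex, of dimension $r-1$. Let $M_1$ and $M_2$ be the mean values of $v$ and $v^2$ over $B$. Writing $\xi=t\omega$ with $t\geq0$ and $\omega\in B$, we find that the derivatives of $\varphi$ at $f$ in the direction $v$ are
$$\varphi'=-rM_1\varphi,\qquad\varphi''=r(r+1)M_2\varphi.$$

The form $v$ vanishes at some $\omega_0\in B$. The subset $\frac12(\omega_0+B)$ carries the fraction $2^{1-r}$ of the volume of $B$, and the mean of $v-M_1$ over it is $-M_1/2$. By Jensen's inequality,
$$M_2-M_1^2\ge2^{-r-1}M_1^2.$$
Put $\alpha=1+2^{-r-1}$ and $m=\varphi^{-\alpha/r}$. Then $M_2\ge\alpha M_1^2$, and
$$m''=\alpha m\big[(\alpha+r)M_1^2-(r+1)M_2\big]\le\alpha m\,r(1-\alpha)M_1^2\le0.$$
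The remaining properties of $m$ follow from those of $\varphi$. ∎

The set $\mathcal K$ need not lie in a translate of $P$. We therefore use $m$ on one bounded region at a time.

**Lemma 5.2** *There exist an admissible function $\mu:\mathcal K\to[0,+\infty[$ and numbers $N_k\to+\infty$ such that $\mu(N_kf)/N_k\to+\infty$ for every $f\in\operatorname{int}P$.*

*Proof.* Fix $x_1\in\operatorname{ri}C_0$ and $f_0\in\operatorname{int}P$, and put $\ell(f)=f(x_1)+p(x_1)-e_0(x_1)$. This function is affine, admissible and nonnegative on $\mathcal K$. Every nonzero element of the recession cone $P$ is positive at $x_1$. Hence there is $A>0$ with
$$\|f\|\le A(1+\ell(f))\qquad(f\in\mathcal K).$$
Choose $A_1>1$ such that $(A_1-1)f_0-f\in P$ whenever $\|f\|\le2A$.

Fix $k\ge1$ and put $\eta=2^{-k}$. Choose $\delta\in\,]0,1/k]$ with $A_1^\alpha m(f_0)\delta^{\alpha-1}<\eta$. Then choose $N=N_k\ge k/\delta$ so large that
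$$f/N+\delta f_0\in\operatorname{int}P\qquad\text{for all }f\in\mathcal K\text{ with }\ell(f)\le N/\eta.$$
This is possible because, as $N\to\infty$, these points $f/N$ stay bounded and all their cluster points lie in $P$. On $\mathcal K\cap[\ell\le N/\eta]$, define the positive admissible function
$$\sigma(f):=N^{1-\alpha}\,m(f+\delta Nf_0).$$
If $f\in\mathcal K$ and $\ell(f)=\delta N$, then $\|f\|\le2A\delta N$, and so
$$\sigma(f)\le N^{1-\alpha}m(A_1\delta Nf_0)=A_1^\alpha m(f_0)\delta^\alpha N<\eta\,\ell(f).\tag{5.1}$$
Define on $\mathcal K$
$$\mu_k:=\begin{cases}\min\{N,\ \eta\ell+\sigma,\ 2\eta\ell\}&\text{where }\ell\le\delta N,\\ \min\{N,\ \eta\ell+\sigma\}&\text{where }\delta N\le\ell\le N/\eta,\\ N&\text{where }\ell\ge N/\eta.\end{cases}$$
Near a point with $\ell=\delta N$, (5.1) shows that $\mu_k=\min\{N,\eta\ell+\sigma\}$. Near a point with $\ell=N/\eta$, we have $\mu_k=N$, because $\sigma>0$. So $\mu_k$ is locally admissible, hence admissible.

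On $\mathcal K\cap[\ell\le k]$ we have $0\le\mu_k\le2^{1-k}\ell$. Therefore $\mu:=\sum_{k\ge1}k\mu_k$ converges locally uniformly and is admissible.

Let $f\in\operatorname{int}P$ and $k>1/f(x_1)$. Then $\ell(N_kf)>N_k/k$, so the first line in the definition of $\mu_k$ does not apply at $N_kf$. Where the second line applies, $\sigma(N_kf)\ge N_km(f)$. Hence $\mu(N_kf)\ge kN_k\min\{1,m(f)\}$. ∎

**Theorem 5.1 (The worst dual value)** *Let $p\in\Gamma(\mathbb R^n)$ be affine on every line contained in its domain, and let $x^*\in\mathbb R^n$. The infimum of $\sup(\mathrm{ODP})_{x^*}$, over all families with robust objective $p$ that satisfy (1.1) and* (ii)*, equals*
$$\inf\{g(x)-\langle x^*,x\rangle:\ x\in\mathbb R^n,\ g\text{ an extension of }p\}.$$
*The infimum is the same if only families of affine functions are allowed.*

*Proof.* Under (ii), $q$ is lsc by (2.3). So (3.1) gives $q(x^*)\le\sup_gg^*(x^*)$, which is one inequality. For the other, let $g$ be an extension and let $t<g^*(x^*)$ be real. We construct a family of affine functions with $q(x^*)>t$.

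Put $e_*=\langle x^*,\cdot\rangle-t$, and choose $z$ with $e_*(z)>g(z)$. For $e\in\mathbb M$, let $\pi e\in\mathcal K$ be the restriction of $e_0-e$ to $\operatorname{aff}C_0$. With $\mu$ from Lemma 5.2, define
$$U:=\{e\in\mathbb M:\ e(z)\le g(z)+\theta\,\mu(\pi e)\},$$
where $\theta>0$ is so small that $e_*\notin U$. This set is closed, is stable under lowering, and contains all affine minorants of $g$. For $u\in U$, put $Y_u=\{0\}$ and $F_u(\cdot,0)=u$. Then $\mathbb E=U$, so $q(x^*)>t$.

We check that $\sup U=p$, which also gives (1.1). On $C$ this follows from $g\le\sup U\le p$. It extends to $\overline C$, because a function in $\Gamma(\mathbb R^n)$ is at each point the limit of its values along a segment issued from its domain [11, Corollary 7.5.1].

Let $x\notin\overline C$. Choose an affine function $f$ with $f\ge0$ on $C$ and $f(x)<0$. It is invariant under $W$. By adding a small multiple of a $W$-invariant affine extension of an element of $\operatorname{int}P$, we may assume that the restriction of $f$ to $\operatorname{aff}C_0$ lies in $\operatorname{int}P$. The functions $e_k=e_0-N_kf$ belong to $\mathbb M$. Moreover $e_k(z)=O(N_k)$, while $\mu(\pi e_k)/N_k\to+\infty$. So $e_k\in U$ for large $k$, and $e_k(x)\to+\infty=p(x)$.

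It remains to check (ii). The sets $D^\varepsilon(x)$ are closed because $U$ is closed. Let $e,e'\in U$ take the value $p(x)-\varepsilon$ at $x\in C$. Since $e-e'$ is invariant under $W$, it has a zero in $C_0$. Thus $\mu$ is concave on $[\pi e,\pi e']$, and $[e,e']\subset U$. Hence $D^\varepsilon(x)$ is convex. ∎

**Theorem 5.2 (Exact range of the criterion in $\mathbb R^n$)** *Let $p\in\Gamma(\mathbb R^n)$ be not affine on its domain. The following are equivalent:*

(a) *statements* (i) *and* (ii) *are equivalent for every family with robust objective $p$ that satisfies (1.1);*

(b) *$p$ is maximal, or $\operatorname{dom}p$ contains a line on which $p$ is not affine.*

*Proof.* [(b) $\Rightarrow$ (a)] This is Theorem 3.2.

[(a) $\Rightarrow$ (b)] Suppose that (b) fails. Then Theorem 5.1 applies, and $p$ has an extension $g\ne p$. Choose $x^*$ with $g^*(x^*)>p^*(x^*)$. By Theorem 5.1, some family satisfies (1.1) and (ii) and has $q(x^*)>p^*(x^*)$. ∎

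**Remark 5.1** The implication (a) $\Rightarrow$ (b) fails in $X=\ell^2$. Let $C$ be the nonnegative cone and $p=\frac12\|\cdot\|^2+\mathrm i_C$. Then $C$ contains no line, and $p$ is not maximal. We show that (1.1) and (2.4) nevertheless force $\overline{\mathbb E}$ to be convex.

Let $(b_k)$ be the unit vector basis. Let $g$ be an extension of $p$, let $z=z^+-z^-\in\ell^2$, and let $0<t<1$. By convexity of $g$,
$$p\big((1-t)b_k+tz^+\big)\le(1-t)\,p\Big(b_k+\frac t{1-t}z^-\Big)+t\,g(z).$$
Expanding and letting $t\to0$ gives $g(z)\ge z_k-\frac12$. By (3.1), $h_k:=\langle b_k,\cdot\rangle-c$ belongs to $\overline{\mathbb E}$ for every $c\ge\frac12$.

Let $e,e'\in\overline{\mathbb E}$, and fix $c\ge\max\{\frac12,-e(0),-e'(0)\}$. The coordinates of the slopes of $e$ and $e'$ tend to $0$. So, for large $k$, the functions $h_k-e$ and $h_k-e'$ have zeros on $\mathbb R_+b_k$. Given $\theta\in\,]0,1[$, choose $j\ne k$ large. By Lemma 3.1, the functions
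$$(1-\theta)e+\theta h_j\qquad\text{and}\qquad(1-\theta)e'+\theta h_k$$
belong to $\overline{\mathbb E}$. The slope of their difference has a positive $j$-th coordinate and a negative $k$-th coordinate, so the difference is mixed. The segment joining them therefore lies in $\overline{\mathbb E}$. The sequence $(h_k)$ is pointwise bounded, so letting $\theta\to0$ gives $[e,e']\subset\overline{\mathbb E}$.

We do not determine the exact range of the criterion when $U$ and $\dim X$ are both infinite. Theorems 3.1 and 3.2 remain valid in that case.
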